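# REVERSING THE MINKOWSKI INEQUALITY FOR CONDITIONAL DISTANCE VARIANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional distance covariance and variance satisfy Minkowski-type inequalities for sums of conditionally independent random vectors. Assuming only finite conditional first moments, we determine how far these inequalities can be improved or reversed. Our main tool is a formula for the conditional distance variance of such a sum that is correct up to an absolute factor in every dimension. For $n\ge2$ conditionally independent summands in $\mathbb R^p$, the best constant in the reverse variance inequality has order $\min\{n^{3/4}p^{3/8},(np)^{1/2}\}$. For fixed $n$ and $p\to\infty$, it is asymptotic to $\frac{2-\sqrt2}{4}(n-1)^{3/4}(12p)^{3/8}$. The same best constant governs correlation: it is exactly the largest factor by which summing $n$ conditionally independent pairs in $\mathbb R^p\times\mathbb R^p$ can raise conditional distance correlation above that of every pair. In particular, independent Gaussian noise can raise it from $O(p^{-3/8})$ to $0.99$. Without independence, the forward variance inequality holds with a best constant of order $(p+\log n)^{1/2}$.

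**Keywords:** Conditional distance correlation; Distance standard deviation; Reverse Minkowski inequality; Sums of independent random vectors

## 1. INTRODUCTION

Variance adds over independent summands. This is why independent measurement error cannot strengthen a Pearson correlation, and why a regression error cannot vary more than the response. It is natural to ask how much of this remains true for a nonlinear measure of dependence.

Wang et al. (2015) introduced conditional distance covariance (CDCov), variance (CDVar) and correlation (CDCor) for vectors of arbitrary dimension. Their Theorem 1(v)–(vi) extends inequalities of Székely and Rizzo (2009). It shows that pairs $(X_i,Y_i)$ that are conditionally independent given $Z$ satisfy

$$\mathcal D\Big(\sum_iX_i,\sum_iY_i\,\Big|\,Z\Big)\le\sum_i\mathcal D(X_i,Y_i|Z),\qquad \mathcal D\Big(\sum_iX_i\,\Big|\,Z\Big)\le\sum_i\mathcal D(X_i|Z).\tag{1}$$

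Their Theorem 2, on CDCor, has no corresponding statement. Such a statement requires a lower bound on the CDVar of a sum, which appears in the denominator.

The closest earlier work concerns the unconditional measure $\mathcal V$ of Székely et al. (2007). Edelmann et al. (2020) studied it as a measure of spread. They showed by scalar examples that adding an independent summand can lower it, and that a sum and a difference can have different values. Janson (2021) studied the moment conditions under which it is finite. Zhu et al. (2020) and Gao et al. (2021) obtained the high-dimensional approximation $\mathcal V^2(X)\approx\|\Gamma\|_F^2/(2\operatorname{tr}\Gamma)$, where $\Gamma$ is the covariance matrix, under conditions that make pairwise distances concentrate. We know of no earlier reverse inequality for general summands, and no two-sided estimate of $\mathcal V$ that is uniform over distributions and dimensions.

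We obtain both. The answer is not the one that the covariance approximation suggests. The ratio $\|\Gamma\|_F/(\operatorname{tr}\Gamma)^{1/2}$ lies between $p^{-1/4}\|\Gamma\|_F^{1/2}$ and $\|\Gamma\|_F^{1/2}$, so an independent summand can lower it by a factor of at most $p^{1/4}$. The true factor has order $p^{3/8}$. It comes from fluctuations in the length of a vector, which the covariance matrix does not record.

Section 2 gives the two-sided estimate. Section 3 treats the reverse inequality and CDCor, and Section 4 returns to the forward inequality. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. CONDITIONAL DISTANCE VARIANCE OF A SUM

### 2.1 Definition

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have finite means, and let $\phi$ denote a characteristic function. Put

$$\mathcal V^2(X,Y)=\frac1{c_pc_q}\int\frac{|\phi_{X,Y}(t,s)-\phi_X(t)\phi_Y(s)|^2}{|t|^{p+1}|s|^{q+1}}\,dt\,ds,\qquad c_p=\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)},$$

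and $\mathcal V(X)=\mathcal V(X,X)$. The CDCov $\mathcal D(X,Y|Z)$ and the CDVar $\mathcal D(X|Z)$ are these quantities computed from the conditional law given $Z$. Thus the CDVar is on the scale of a standard deviation. The CDCor is

$$\rho(X,Y|Z)=\mathcal D(X,Y|Z)\big/\{\mathcal D(X|Z)\mathcal D(Y|Z)\}^{1/2},$$

with $0/0=0$.

Throughout, all summands have finite conditional first moments, $X_1,\dots,X_n$ take values in $\mathbb R^p$, and $S=\sum_iX_i$. Conditional statements hold almost surely. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We set

$$\kappa=(2-\sqrt2)/4.$$

**Definition 1 (Reverse constant).** $A(n,p)$ is the smallest constant such that

$$\sum_{i=1}^n\mathcal D(X_i|Z)\le A(n,p)\,\mathcal D(S|Z)$$

whenever $X_1,\dots,X_n$ are conditionally independent given $Z$.

An inequality for $\mathcal V$ can be applied to each regular conditional law. Conversely, $Z$ may be independent of everything else. All best constants in this paper are therefore the same for the conditional and unconditional measures.

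**A Working Example.** Let $X=b\theta$, where $b$ is Bernoulli$(1/2)$ and $\theta$ is independent and uniform on the unit sphere. For large $p$, the distance between two copies of $X$ is $0$, $1$ or nearly $\sqrt2$, according to the two values of $b$. This is not an additive function of those values, and $\mathcal V(X)\to\kappa$.

Now add independent white Gaussian noise $\eta$, scaled so that $E|X+\eta|^2=\tau\asymp p^{1/4}$. Appendix A.2 shows that

$$\mathcal V^2(X+\eta)\le\{1+o(1)\}\Big(\frac{\tau}{2p}+\frac1{2048\,\tau^3}\Big).$$

The first term is the contribution of the noise, and the second is what remains of $b$. At $\tau=(3p/1024)^{1/4}$ their sum is $(12p)^{-3/4}$. We shall see that no example is asymptotically more extreme.

### 2.2 A dimension-free formula

Let $X_i'$ be a conditionally independent copy of $X_i$, and put $\xi_i=X_i-X_i'$. With all probabilities and moments taken given $Z$, define

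$$Q(t)=\sum_iE\min(|\xi_i|^2/t^2,1),\qquad N(t)=\sum_iP(|\xi_i|>t),$$

$$\Sigma(t)=\sum_iE\{\xi_i\xi_i^\top1(|\xi_i|\le t)\},\qquad W(t)=\sum_i\operatorname{Var}\min(|\xi_i|^2,t^2),$$

$$T(t)=\Big\{\int_0^\infty2s\,N(s\vee t)^2\,ds\Big\}^{1/2},\qquad R=\inf\{t>0:Q(t)\le1/8\}.$$

**Theorem 1 (Size of the CDVar).** If $X_1,\dots,X_n$ are conditionally independent given $Z$, where $n\ge1$, then

$$\mathcal D(S|Z)\asymp\frac{\|\Sigma(R)\|_F}{R}+\frac{W(R)}{R^3}+T(R).\tag{2}$$

The first two terms are read as zero when $R=0$.

The three terms measure covariance, fluctuation of length, and rare large values. With $n=1$, (2) describes the CDVar of an arbitrary vector. Since each $\xi_i$ is symmetric, (2) also shows that changing the signs of the summands changes the CDVar by at most an absolute factor.

## 3. THE REVERSE INEQUALITY

### 3.1 The best constant for CDVar

**Theorem 2 (Reverse Minkowski inequality).** Let $X_1,\dots,X_n$ be conditionally independent given $Z$.

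**i.** We have
$$\Big\{\sum_i\mathcal D^4(X_i|Z)\Big\}^{1/4}\lesssim p^{3/8}\mathcal D(S|Z),\qquad\Big\{\sum_i\mathcal D^2(X_i|Z)\Big\}^{1/2}\lesssim p^{1/2}\mathcal D(S|Z).$$

**ii.** For all $n\ge2$ and $p\ge1$,
$$A(n,p)\asymp\min\{n^{3/4}p^{3/8},(np)^{1/2}\}.$$

**iii.** For fixed $n\ge2$, as $p\to\infty$,
$$A(n,p)=\{1+o(1)\}\,\kappa\,(n-1)^{3/4}(12p)^{3/8}.$$

**iv.** If the $X_i$ also have the same conditional law, then
$$\mathcal D(S|Z)\gtrsim\{n^{-1/2}+(n/p)^{1/2}\}\,\mathcal D(X_1|Z).$$
This is attained up to an absolute factor for every $n$ and $p$.

Part (ii) shows that neither power of $p$ in (i) can be reduced, and it places a change of regime at $n\asymp\sqrt p$. By part (iv), the CDVar of a sum of identically distributed terms can decrease like $n^{-1/2}$ until $n$ reaches that order.

The first inequality in (1) has no reverse. Two standard bivariate normal pairs with opposite nonzero correlations add up to a pair with independent components.

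### 3.2 The best constant for CDCor

**Theorem 3 (CDCor of sums).** Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$, be conditionally independent pairs given $Z$, with $n\ge2$.

**i.** We have
$$\rho\Big(\sum_iX_i,\sum_iY_i\,\Big|\,Z\Big)\le\{A(n,p)A(n,q)\}^{1/2}\max_i\rho(X_i,Y_i|Z).$$

**ii.** When $p=q$, this constant is the best possible. For general $p$ and $q$, it is the best possible up to an absolute factor.

**iii.** For every $p$ there are bounded $X,Y\in\mathbb R^p$ and white Gaussian vectors $\eta,\eta'$, with $(X,Y)$, $\eta$, $\eta'$ and $Z$ independent, such that
$$\rho(X,Y|Z)\lesssim p^{-3/8}\qquad\text{and}\qquad\rho(X+\eta,Y+\eta'|Z)\ge0.99.$$

For the absolute Pearson correlation, the constant in (i) is one. Our results also compare conditional and marginal quantities in additive models, such as those fitted in Section 6 of Wang et al. (2015). Write $\mathcal R$ for unconditional distance correlation.

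**Corollary 1 (Additive models).** Let $X=f(Z)+\varepsilon$ and $Y=g(Z)+\varepsilon'$ in $\mathbb R^p$, where all four terms have finite means and $(\varepsilon,\varepsilon')$ is independent of $Z$. Then

$$\mathcal D(X|Z)\le A(2,p)\mathcal V(X),\qquad\mathcal R(X,Y)\le A(2,p)\max\{\rho(X,Y|Z),\mathcal R(f(Z),g(Z))\}.$$

The first constant is asymptotically the best possible as $p\to\infty$. The second is the best possible for every $p$.

This is the unconditional case $n=2$ of Theorems 2 and 3, because $\mathcal D(X|Z)=\mathcal V(\varepsilon)$ and $\rho(X,Y|Z)=\mathcal R(\varepsilon,\varepsilon')$. For sharpness of the first bound, use the working example with $f(Z)=Z=\eta$.

## 4. THE FORWARD INEQUALITY

**Definition 2 (Forward constant).** $B(n,p)$ is the smallest constant such that $\mathcal D(S|Z)\le B(n,p)\sum_i\mathcal D(X_i|Z)$ for all $X_1,\dots,X_n$, however they depend on each other.

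**Theorem 4 (Role of independence).**

**i.** For every $n$, $p$ and $q$, the constant one in both inequalities of (1) is the best possible.

**ii.** For all $n\ge2$ and $p\ge1$, $B(n,p)\asymp(p+\log n)^{1/2}$.

**iii.** For fixed $n\ge2$, $B(n,p)=\{1+o(1)\}\,\kappa\,(2p)^{1/2}$ as $p\to\infty$.

The example that attains (iii) has two nonzero summands, each with mean zero given the other. Hence independence in (1) cannot be weakened to a martingale difference condition.

## 5. DISCUSSION

For a bounded number of independent summands in a bounded dimension, the CDVar of a sum is comparable to the sum of the CDVars. Theorems 2 and 3 give the exact rate at which this comparison fails as either quantity grows. Values of CDCor from high-dimensional data with different noise levels should therefore be compared with care.

Our results concern population quantities, and we make no claim about the power of a test. The extremal pairs in Theorem 3 carry their dependence on rare large values, so smaller constants may hold under tail restrictions. We have not optimized the absolute constants or found $A(n,p)$ exactly for finite $p$. We have also not treated the $\alpha$-distances mentioned by Wang et al. (2015).

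## APPENDIX A. TECHNICAL DETAILS

By the remark after Definition 1, it suffices to work with $\mathcal V$. Primes and numerical superscripts in parentheses denote independent copies.

**The kernel representation.** The kernel $k(x,y)=|x|+|y|-|x-y|$ is positive semidefinite. Write $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, so that $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=2|x-y|$. Under finite first moments,

$$\mathcal V(X,Y)=\|\operatorname{Cov}(\Phi(X),\Phi(Y))\|_{HS}$$

(Lyons, 2013; Sejdinovic et al., 2013). Given $X$ and a symmetric kernel $l$, put $l_{ij}=l(X^{(i)},X^{(j)})$ and

$$[l]=\tfrac12\|l_{12}-l_{13}-l_{42}+l_{43}\|_2.$$

This seminorm is the $L^2$ norm of the doubly centered kernel. It vanishes on kernels $g(x)+g(y)$, and $[l]\le\|l_{12}\|_2$. If $l(x,y)=\langle\psi(x),\psi(y)\rangle$ with $E\|\psi(X)\|^2<\infty$, then $[l]=\|\operatorname{Cov}\psi(X)\|_{HS}$. Positive operators have nonnegative Hilbert–Schmidt inner products, so $[l+l']^2\ge[l]^2+[l']^2$ for two such kernels.

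In particular, $\mathcal V(X)=[k]=[\,|x-y|\,]$. Since $0\le k\le2\min(|x|,|y|)$,

$$\mathcal V^2(X)\le E|X-X'|^2,\qquad\mathcal V(X)\le2\|X\|_*\le2E|X|,\tag{A.1}$$

where $\|X\|_*^2=E\min(|X|,|X'|)^2=\int_0^\infty2sP(|X|>s)^2ds$. Compare Janson (2021).

**Conditioning on an event.** Let $X_G$ have the law of $X$ given an event $G$. Then

$$\mathcal V(X)\ge P(G)\mathcal V(X_G),\tag{A.2}$$

$$\mathcal V(X)^{1/2}\le\mathcal V(X_G)^{1/2}+(2\|X1_{G^c}\|_*)^{1/2}+\{2P(G^c)\|X_G\|_*\}^{1/2}.\tag{A.3}$$

The law of total covariance gives (A.2). For (A.3), let $\hat X$ equal $X$ on $G$ and an independent copy of $X_G$ off $G$. Then

$$\Phi(X)=\Phi(\hat X)+\Phi(X1_{G^c})-\Phi(\hat X1_{G^c}).$$

Now use (A.1) and the fact that $\|\operatorname{Cov}(\cdot)\|_{HS}^{1/2}$ is a seminorm. That fact follows by optimizing $\epsilon$ in $\operatorname{Cov}(\psi+\chi)\preceq(1+\epsilon)\operatorname{Cov}\psi+(1+\epsilon^{-1})\operatorname{Cov}\chi$.

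**Two variance bounds.** Let $\zeta_i$ be independent centered vectors with finite fourth moments. Put $v_i=|\zeta_i|^2$, $U=\sum v_i$, $v=|\sum\zeta_i|^2$ and $\Gamma=\operatorname{Cov}\sum\zeta_i$. Expanding the square gives

$$E(v-U)^2\le2\|\Gamma\|_F^2,\qquad\operatorname{Var}v\le\sum_i\operatorname{Var}v_i+2\|\Gamma\|_F^2.\tag{A.4}$$

If $\varphi$ is concave, nondecreasing and Lipschitz on $[0,\infty)$, with right derivative $\varphi'$, then for $L>0$,

$$\operatorname{Var}\varphi(U)\ge\{E\varphi'(U+L)\}^2\sum_i\operatorname{Var}(v_i\wedge L).\tag{A.5}$$

Indeed, $\operatorname{Var}\varphi(U)\ge\sum_i\operatorname{Var}E\{\varphi(U)|v_i\}$. Each conditional expectation is nondecreasing in $v_i$, with slope at least $E\varphi'(U+L)$ on $[0,L]$.

**Three lemmas.** Define

$$k_0(x,y)=|x|+|y|-\sqrt{|x|^2+|y|^2},\qquad k_1(x,y)=\frac{\langle x,y\rangle}{\sqrt{|x|^2+|y|^2}},$$

with $k_1(0,0)=0$. These are global versions of the length term and the inner product term in Taylor expansions of distance matrices, such as that of El Karoui (2010).

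**Lemma 1.** Let $v=|X|^2$.

**i.** The kernels $k_0$, $k_1$ and $k-k_0-k_1$ are positive semidefinite. Hence $\mathcal V^2(X)\ge[k_0]^2+[k_1]^2$.

**ii.** If $\varphi$ is Lipschitz and nondecreasing, and $\varphi'(a)\varphi'(b)\le(a+b)^{-3/2}$ almost everywhere, then $[k_0]\ge\frac14\operatorname{Var}\varphi(v)$.

**iii.** Along any sequence with $EX=0$, $Ev=\tau\in(0,\infty)$ and $v/\tau\to1$ in probability, $[k_1]^2\ge\{1-o(1)\}\tau/(2p)$.

*Proof.* The identity $\sqrt s=(4\pi)^{-1/2}\int_0^\infty(1-e^{-\lambda s})\lambda^{-3/2}d\lambda$ gives

$$k(x,y)=\frac1{\sqrt{4\pi}}\int_0^\infty\Big\{(1-e^{-\lambda|x|^2})(1-e^{-\lambda|y|^2})+e^{-\lambda|x|^2-\lambda|y|^2}\sum_{j\ge1}\frac{(2\lambda\langle x,y\rangle)^j}{j!}\Big\}\frac{d\lambda}{\lambda^{3/2}}.$$

Every term is positive semidefinite. The first integrates to $k_0$ and the term $j=1$ to $k_1$. This proves (i).

Differentiating $\sqrt{a+b}$ in both arguments gives

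$$[k_0]=\frac18\Big\|\int_{v^{(1)}}^{v^{(4)}}\!\int_{v^{(2)}}^{v^{(3)}}(a+b)^{-3/2}\,db\,da\Big\|_2,\tag{A.6}$$

which implies (ii).

For (iii), the kernel $(a+b)^{-1/2}$ is positive semidefinite on $(0,\infty)$. So is its Schur complement at $\tau$,

$$(a+b)^{-1/2}-\sqrt{2\tau}\,(a+\tau)^{-1/2}(b+\tau)^{-1/2}.$$

Multiply by $\langle x,y\rangle$ and put $\Xi=X/\sqrt{v+\tau}$. We get

$$[k_1]\ge\sqrt{2\tau}\,\|\operatorname{Cov}\Xi\|_F\ge\sqrt{2\tau/p}\,(E|\Xi|^2-|E\Xi|^2).$$

Here $E|\Xi|^2\to1/2$. Since $EX=0$, Cauchy–Schwarz gives $|E\Xi|\le\|(v/\tau+1)^{-1/2}-2^{-1/2}\|_2\to0$. ∎

For a random variable $v\ge0$, put

$$H(v)=E\sqrt{v+v'}-E\sqrt{2v}.$$

When $v=|X|^2$, this is the trace of the covariance operator associated with $k_0$. Thus $[k_0]\le H(v)$, with equality when $v$ takes two values. The next lemma is the source of the constant $\kappa$.

**Lemma 2.** If $v\ge0$ has finite variance, then $H(v)\le\kappa(4\operatorname{Var}v)^{1/4}$. Equality holds when $v$ is Bernoulli$(1/2)$.

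*Proof.* Let $\gamma=2\kappa=1-2^{-1/2}$, and let $u$ be an independent Bernoulli$(\beta)$ variable. Direct calculation gives $H(u)=4\kappa\beta(1-\beta)$. Positive semidefiniteness of $k_0$ gives $E\sqrt{v+v'}\le2E\sqrt{v+u}-E\sqrt{u+u'}$. Equivalently,

$$H(v)\le Ef_\beta(v)+2\gamma\beta^2,\qquad f_\beta(a)=2\beta(\sqrt{a+1}-1)-2(\beta-\gamma)\sqrt a,\tag{A.7}$$

with equality when $v$ has the law of $u$. Excluding $v=0$, rescale so that $Ev=Ev^2=\mu\in(0,1]$. Then $\operatorname{Var}v=\mu(1-\mu)$.

Suppose first that $\mu\le1/3$. We have $f_\gamma(a)\le\gamma a$. Apply (A.7) to $\lambda v$ with $\beta=\gamma$ and optimize over $\lambda>0$. Using $\mu^2\le\frac12\operatorname{Var}v$, we obtain

$$H(v)\le2^{3/2}\gamma^2\sqrt\mu\le2^{3/4}\gamma^2(4\operatorname{Var}v)^{1/4}.$$

This suffices, because $\gamma<0.293<2^{-7/4}$.

Suppose next that $\mu\ge1/3$, and take $\beta=\mu$. Consider quadratic interpolation that matches the value at $0$ and the value and derivative at $1$. The errors for $\sqrt a$ and $\sqrt{a+1}$ are $a(a-1)^2D_0(a)$ and $a(a-1)^2D_1(a)$, where, for $a>0$,

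$$D_0(a)=\frac{\sqrt a+2}{2\sqrt a(\sqrt a+1)^2}\ge\frac1{2(1+a)},$$

$$D_1(a)=\frac1\pi\int_0^\infty\frac{\sqrt s\,ds}{(s+1)(s+2)^2(s+1+a)}\le\frac{1-3\gamma}{2(1+a)}.$$

The formula for $D_1$ follows by taking divided differences in $\sqrt x=\pi^{-1}\int_0^\infty\{s^{-1}-(s+x)^{-1}\}\sqrt s\,ds$. Its bound uses

$$\frac1\pi\int_0^\infty\frac{\sqrt s\,ds}{(s+1)(s+2)^2}=\frac{3\sqrt2}4-1=\frac{1-3\gamma}2.$$

If $g$ is the quadratic interpolant of $f_\mu$, it follows that

$$f_\mu(a)-g(a)\le\frac{a(a-1)^2}{1+a}\,\gamma(1-3\mu)\le0.$$

Since $u$ and $v$ have the same first two moments, $Ef_\mu(v)\le Eg(v)=Eg(u)=Ef_\mu(u)$. By (A.7), $H(v)\le H(u)=4\kappa\operatorname{Var}v$. As $4\operatorname{Var}v\le1$, the claim follows. ∎

**Lemma 3.** Let $EX=0$, $E|X|^4<\infty$, $\Gamma=\operatorname{Cov}X$, $v=|X|^2$ and $\tau=Ev>0$.

**i.** $\mathcal V(X)\le3\tau^{-1/2}\|\Gamma\|_F+8\tau^{-3/2}\operatorname{Var}v$.

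**ii.** $\mathcal V(X)\le H(v)+(2\|\Gamma\|_F)^{1/2}$.

**iii.** If $X$ is spherically symmetric, then $\mathcal V(X)\le\{H(v)^2+\tau/(2p)\}^{1/2}+2\sqrt\tau/p$.

*Proof.* Put $d=|X-X'|$, and note that $E\langle X,X'\rangle^2=\|\Gamma\|_F^2$. For (i), rescale to $\tau=1$. It suffices to show that

$$|d-\sqrt{v+1}-\sqrt{v'+1}+\sqrt2|\le3|\langle X,X'\rangle|+8|v-1||v'-1|.$$

If $v,v'<1/2$, the left side is at most $2$, and the inequality holds. Otherwise $|d-\sqrt{v+v'}|\le2\sqrt2|\langle X,X'\rangle|$. The remaining part of the left side is $\frac14|\int_1^v\int_1^{v'}(a+b)^{-3/2}db\,da|$, and $a+b\ge1/2$ on this rectangle. This proves (i).

Part (ii) follows from $(k-k_0)^2=(d-\sqrt{v+v'})^2\le2|\langle X,X'\rangle|$.

For (iii), write $X=\sqrt v\,\theta$, with $\theta$ uniform on the sphere and independent of $v$. Put $x=2\langle X,X'\rangle/(v+v')$, so that $|x|\le|\langle\theta,\theta'\rangle|$. Then

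$$0\le k-k_0-k_1=\sqrt{v+v'}\,(1-x/2-\sqrt{1-x})\le\tfrac12\sqrt{v+v'}\,\langle\theta,\theta'\rangle^2.$$

Since $E\langle\theta,\theta'\rangle^4\le3/p^2$, this has $L^2$ norm at most $2\sqrt\tau/p$. By symmetry, $[k_0+k_1]^2=[k_0]^2+Ek_1^2$. Finally, $Ek_1^2=p^{-1}E\{vv'/(v+v')\}\le\tau/(2p)$. ∎

### A.1 Proof of Theorem 1

We split the summands at a common level, as is usual for sums of independent variables; see Hitczenko and Montgomery-Smith (2001). Put

$$S^\circ=\sum_i\xi_i,\qquad V^\circ=\mathcal V(S^\circ),\qquad\Psi(t)=\|\Sigma(t)\|_F/t+W(t)/t^3+T(t),$$

with $\Psi(0)=T(0)$. By (1), $V^\circ\le2\mathcal V(S)$.

**Step 1. If $t>0$ and $Q(t)\le1/8$, then $\Psi(t)\lesssim V^\circ$.**

Rescale to $t=1$. Chebyshev's inequality gives

$$P(|S^\circ|>1/2)\le N(1)+4\operatorname{tr}\Sigma(1)\le1/2.$$

Lévy's inequality states that $P(\max_i|\xi_i|>s)\le2P(|S^\circ|>s)$ for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3). Hence $P(|S^\circ|>s)\ge N(s)/4$ for $s\ge1$.

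Apply (A.6) to $S^\circ$, and restrict to the event that $v^{(1)},v^{(2)}\le1/4$ and $m=\min(v^{(3)},v^{(4)})>1$. There the rectangle contains $[m/4,m]^2$, so the integral is $\gtrsim\sqrt m$. Therefore

$$(V^\circ)^2\gtrsim E\{m1(m>1)\}\gtrsim T(1)^2\ge N(1)^2.$$

Next let $G=\{\max_i|\xi_i|\le1\}$, so that $P(G)\ge7/8$. Given $G$, the summands are independent symmetric vectors $\zeta_i$ with $|\zeta_i|\le1$. Put

$$\zeta=\sum_i\zeta_i,\qquad\Gamma=\operatorname{Cov}\zeta,\qquad\tau=\operatorname{tr}\Gamma,\qquad w=\sum_i\operatorname{Var}|\zeta_i|^2.$$

By (A.2), $\mathcal V(\zeta)\lesssim V^\circ$. Moreover,

$$\Sigma(1)\preceq\Gamma\preceq\tfrac87\Sigma(1),\qquad\tau\le\tfrac17,\qquad\tfrac78w\le W(1)\le w+N(1).\tag{A.8}$$

For a fixed vector $e$, expansion of the fourth moment gives

$$E\langle\zeta,e\rangle^2|\zeta|^2\le(1+3\tau)\,e^\top\Gamma e\le2e^\top\Gamma e.$$

Thus $E\{\zeta\zeta^\top1(|\zeta|\le2)\}\succeq\Gamma/2$. By symmetry $k_1$ is centered under the law of $\zeta$, so

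$$\mathcal V^2(\zeta)\ge Ek_1(\zeta,\zeta')^2\ge\|\Gamma\|_F^2/32.$$

Now take $\varphi'(a)=(1+a)^{-3/2}$ and $U=\sum|\zeta_i|^2$. Jensen's inequality gives $E\varphi'(U+1)\ge3^{-3/2}$. By (A.5), (A.4) and Lemma 1(ii),

$$w/27\le\operatorname{Var}\varphi(U)\le2\operatorname{Var}\varphi(|\zeta|^2)+4\|\Gamma\|_F^2\lesssim\mathcal V(\zeta),$$

where we used $\|\Gamma\|_F\le1$. Together with (A.8), this completes the step. It yields $\Psi(R)\lesssim V^\circ$, by monotone convergence if $R=0$.

**Step 2. $V^\circ\lesssim\Psi(R)$.**

Keep the notation and scaling of Step 1. If $G$ fails and $|\xi_i|$ is largest, then $|S^\circ|\le|\xi_i|M_i$, where

$$M_i=1+\sum_{j\ne i}1(|\xi_j|>1)+\Big|\sum_{j\ne i}\xi_j1(|\xi_j|\le1)\Big|.$$

The variable $M_i$ is independent of $\xi_i$, and $EM_i^2\lesssim1$. Splitting its range dyadically gives

$$P(|S^\circ|1_{G^c}>s)\lesssim\sum_{l\ge0}4^{-l}N(1\vee2^{-l-1}s).$$

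Taking norms in $L^2(2s\,ds)$ shows that $\|S^\circ1_{G^c}\|_*\lesssim T(1)$. Also $P(G^c)\|\zeta\|_*\le N(1)\le T(1)$. On the original scale, (A.3) and (A.1) now give

$$V^\circ\lesssim\mathcal V(\zeta)+T(t),\qquad\mathcal V(\zeta)\le t.$$

If $R=0$, let $t\downarrow0$. Otherwise take $t=R$ and rescale to $R=1$, so that $\operatorname{tr}\Sigma(1)+N(1)=1/8$. If $N(1)\ge1/16$, then $\mathcal V(\zeta)\le16T(1)$. If not, then $\tau\ge1/16$, and Lemma 3(i), (A.4) and (A.8) give $\mathcal V(\zeta)\lesssim\Psi(1)$.

**Step 3. Truncating the original summands.**

Let $N_i,\Sigma_i,W_i,T_i$ be the functions of Section 2.2 formed from $\xi_i$ alone. By Fubini's theorem there is a point $x_i$ such that $G_i=\{|X_i-x_i|\le R\}$ satisfies $P(G_i^c)\le N_i(R)\le1/8$. Let $\bar X_i$ have the law of $X_i$ given $G_i$, centered at its mean. Put

$$\Gamma_i=\operatorname{Cov}\bar X_i,\qquad\tau_i=\operatorname{tr}\Gamma_i,\qquad w_i=\operatorname{Var}|\bar X_i|^2.$$

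If $R=0$, then $\bar X_i=0$.

For $s\ge2R$ we have $P(|X_i-x_i|>s)P(G_i)\le N_i(s/2)$. With (A.3), this gives

$$\|(X_i-x_i)1_{G_i^c}\|_*\le4T_i(R),\qquad\mathcal V(X_i)^{1/2}\le\mathcal V(\bar X_i)^{1/2}+CT_i(R)^{1/2}\tag{A.9}$$

for an absolute constant $C$.

Restrict to the event that both $X_i$ and $X_i'$ lie within $R$ of $x_i$. Since $\operatorname{Var}|\bar X_i-\bar X_i'|^2=2w_i+4\|\Gamma_i\|_F^2$, we obtain

$$\Gamma_i\preceq\Sigma_i(2R),\qquad w_i+\|\Gamma_i\|_F^2\le W_i(2R).$$

Step 1, at $R$ and at $2R$, therefore yields

$$\begin{gathered}\Big\|\sum_i\Gamma_i\Big\|_F\lesssim RV^\circ,\qquad\sum_i(w_i+\|\Gamma_i\|_F^2)\lesssim R^3V^\circ,\\ \sum_iT_i(R)^2\lesssim(V^\circ)^2,\qquad RN(R)\lesssim V^\circ.\end{gathered}\tag{A.10}$$

If $R>0$, then $R^2/8=\sum_iE\min(|\xi_i|^2,R^2)\le2\sum_i\tau_i+2R^2N(R)$. Also $\sum_i\tau_i\le\operatorname{tr}\Sigma(2R)\le R^2/2$. Using $\sum_i\tau_i\le\sqrt p\,\|\sum_i\Gamma_i\|_F$ and (A.10), we get

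$$R^2\{1/16-N(R)\}\le\sum_i\tau_i\le R^2,\qquad R\lesssim\sqrt p\,V^\circ.\tag{A.11}$$

These bounds are trivial when $R=0$.

**Step 4. Removing the symmetrization.**

We claim that identically distributed summands satisfy

$$\mathcal V(X_1)\lesssim\sqrt n\,V^\circ.\tag{A.12}$$

Choose all the $x_i$ equal. By (A.9) and (A.10), it suffices to bound $\mathcal V(\bar X_1)$. If $R=0$ or $N(R)\ge1/32$, then $\mathcal V(\bar X_1)\le2R\lesssim V^\circ$. Otherwise $\tau_1\ge R^2/(32n)$, and Lemma 3(i) gives

$$\mathcal V(\bar X_1)\lesssim\frac{RV^\circ/n}{R/\sqrt n}+\frac{R^3V^\circ/n}{R^3/n^{3/2}}\lesssim\sqrt n\,V^\circ.$$

This proves (A.12). Apply it with $n=1$ to the single vector $S$. We obtain $\mathcal V(S)\lesssim\mathcal V(S-S')=V^\circ$. Hence $\mathcal V(S)\asymp V^\circ\asymp\Psi(R)$. ∎

### A.2 Proof of Theorem 2

**Step 1. The inequalities.**

By Lemmas 2 and 3(ii), $\mathcal V^4(\bar X_i)\lesssim w_i+\|\Gamma_i\|_F^2$. By (A.1), $\mathcal V^2(\bar X_i)\le2\tau_i$. Thus (A.10) and (A.11) give

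$$\sum_i\mathcal V^4(\bar X_i)\lesssim R^3V^\circ\lesssim p^{3/2}(V^\circ)^4,\qquad\sum_i\mathcal V^2(\bar X_i)\lesssim p(V^\circ)^2.\tag{A.13}$$

Part (i) now follows from (A.9), (A.10) and $V^\circ\le2\mathcal V(S)$. Hölder's inequality gives the upper bound in (ii). The second bound in (i), together with (A.12), gives the inequality in (iv).

**Step 2. The examples.**

Let $X_1,\dots,X_m$ be independent copies of $b\theta$ from the working example. Lemmas 1(i) and 2 give $\mathcal V(X_i)\ge\kappa$. For $\tau\ge m/2$, add an independent $\eta\sim N(0,(\tau-m/2)I_p/p)$. The sum $S$ is spherically symmetric with covariance $\tau I_p/p$. By (A.4), $v=|S|^2$ satisfies $\operatorname{Var}v\le m/4+4\tau^2/p$. Lemma 3(i) gives

$$\mathcal V(S)\lesssim(\tau/p)^{1/2}+m\tau^{-3/2}.\tag{A.14}$$

The choice $m=n-1$, $\tau=\max(m,m^{1/2}p^{1/4})$ proves the lower bound in (ii). The choice $m=n$, $\tau=n/2$ proves sharpness in (iv).

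For (iii), the arithmetic–geometric mean inequality gives

$$\frac\tau{2p}+\frac{w^2}{128\tau^3}\ge(4w)^{1/2}(12p)^{-3/4},\tag{A.15}$$

with equality when $\tau^4=3pw^2/64$. Fix $m=n-1$, put $w=m/4$, and choose this $\tau$.

Expanding $|\eta+\sum_{i\le m}X_i|^2$ shows that $E|v-\tau|^3=O(1)$. The second-order Taylor expansion of $\sqrt{2\tau+y}$ has remainder $O(|y|^3\tau^{-5/2})$ for all $y\ge-2\tau$. Hence

$$H(v)=\frac{\operatorname{Var}v}{4(2\tau)^{3/2}}+O(\tau^{-5/2}).$$

Lemma 3(iii) now gives

$$\mathcal V^2(S)\le\{1+o(1)\}\Big(\frac\tau{2p}+\frac{w^2}{128\tau^3}\Big)=\{1+o(1)\}\,m^{1/2}(12p)^{-3/4}.$$

Since the summands contribute at least $m\kappa$, this proves the lower bound in (iii).

**Step 3. No example does better.**

Fix $n$ and let $p\to\infty$. In this step, constants may depend on $n$. By (ii), it suffices to consider summands with

$$\sum_i\mathcal V(X_i)=1,\qquad\mathcal V(S)=O(p^{-3/8}).$$

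We may pass to subsequences.

By (A.9) and (A.10), $\sum_i\mathcal V(\bar X_i)\ge1-o(1)$. Then (A.11) and (A.13) force $R\asymp p^{1/8}$. Take the $\bar X_i$ independent, and put $\bar S=\sum\bar X_i$, $\Gamma=\sum\Gamma_i$ and $\tau=\sum\tau_i$. From (A.10), (A.11) and (A.2),

$$N(R)\to0,\quad\tau\to\infty,\quad\|\Gamma\|_F\to0,\quad\sum_iw_i=O(1),\quad\mathcal V(S)\ge\{1-o(1)\}\mathcal V(\bar S).$$

Let $v_i=|\bar X_i|^2$, $L=\sqrt\tau$ and $w=\sum_i\operatorname{Var}(v_i\wedge L)$. We may assume that each $\tau_i$ is bounded or tends to infinity, and at least one tends to infinity. If $\tau_i\to\infty$, Lemma 3(i) gives $\mathcal V(\bar X_i)\to0$. If $\tau_i$ is bounded, then

$$H(v_i)\le H(v_i\wedge L)+2E\sqrt{(v_i-L)_+}\le H(v_i\wedge L)+2\tau_i/\sqrt L,$$

so Lemmas 2 and 3(ii) give $\mathcal V(\bar X_i)\le\kappa\{4\operatorname{Var}(v_i\wedge L)\}^{1/4}+o(1)$. At most $n-1$ indices have bounded $\tau_i$. By Hölder's inequality,

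$$1\le\kappa(n-1)^{3/4}(4w)^{1/4}+o(1).\tag{A.16}$$

In particular, $w$ is bounded away from zero.

Put $U=\sum v_i$ and $M=\tau+2L$. Since $\operatorname{Var}U=O(1)$, (A.5) gives

$$\operatorname{Var}(U\wedge M)\ge P(U<\tau+L)^2\,w=\{1-o(1)\}w.$$

By (A.4), $E(|\bar S|^2-U)^2\to0$. Thus the same lower bound holds for $\operatorname{Var}(|\bar S|^2\wedge M)$, and $|\bar S|^2/\tau\to1$ in probability. Apply all three parts of Lemma 1 to $\bar S$, with $\varphi(a)=(2M)^{-3/4}(a\wedge M)$. With (A.15), this gives

$$\mathcal V^2(\bar S)\ge\{1-o(1)\}\Big(\frac\tau{2p}+\frac{w^2}{128\tau^3}\Big)\ge\{1-o(1)\}(4w)^{1/2}(12p)^{-3/4}.$$

Combining this with (A.16) proves the upper bound in (iii). ∎

### A.3 Proof of Theorem 3

Write $a_i=\mathcal V(X_i)$, $b_i=\mathcal V(Y_i)$ and $r=\max_i\mathcal R(X_i,Y_i)$. By (1) and Cauchy–Schwarz,

$$\mathcal V\Big(\sum_iX_i,\sum_iY_i\Big)\le r\sum_i\sqrt{a_ib_i}\le r\Big(\sum_ia_i\sum_ib_i\Big)^{1/2}.$$

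Definition 1 now gives (i). For the other parts we add rare common jumps.

**Lemma 4.** Let $(X,Y)$ have finite means, and let $e_1\in\mathbb R^p$ and $e_2\in\mathbb R^q$ be unit vectors. Let $J=J_\delta\in\{0,\dots,n\}$ be independent of $(X,Y)$, with $P(J=1)=c\delta+O(\delta^2)$ and $P(J\ge2)=O(\delta^2)$. Then, as $\delta\to0$,

$$\mathcal V^2\Big(X+\frac{Je_1}{2\delta},\,Y+\frac{Je_2}{2\delta}\Big)\to\mathcal V^2(X,Y)+c^2.$$

*Proof.* Write

$$\Phi(X+Je_1/(2\delta))=\Phi(X)+1(J=1)\Phi(e_1/(2\delta))+\Delta.$$

Then $\Delta=0$ when $J=0$, $\|\Delta\|^2\le8|X|$ when $J=1$, and $\|\Delta\|^2\le n/\delta$ otherwise. Hence $E\|\Delta\|^2\to0$. The other two terms have bounded second moments, and the same decomposition holds for $Y$. The cross-covariance operator is therefore

$$\operatorname{Cov}(\Phi(X),\Phi(Y))+c\,u_1\otimes u_2+o(1)$$

in Hilbert–Schmidt norm, where $u_j=\sqrt\delta\,\Phi(e_j/(2\delta))$. These unit vectors tend weakly to zero, because $|\langle u_j,\Phi(x)\rangle|\le2|x|\sqrt\delta$. The two operators are thus asymptotically orthogonal. ∎

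Take $X_1,\dots,X_n,Y_1,\dots,Y_n$ mutually independent, with both sums nonconstant. Add to the $i$th pair a common jump as in Lemma 4, using independent $J_i\sim\text{Bernoulli}(c_i\delta)$ with $c_i=\epsilon\sqrt{a_ib_i}$. The lemma applies to each pair and to the sums. It also applies to their distance variances, by taking $Y=X$ and $e_2=e_1$.

As $\delta\to0$, the correlation of each pair has a limit of at most $\epsilon$. With $c=\sum c_i$, the correlation of the sums tends to

$$c\,\Big\{\mathcal V^2\Big(\sum_iX_i\Big)+c^2\Big\}^{-1/4}\Big\{\mathcal V^2\Big(\sum_iY_i\Big)+c^2\Big\}^{-1/4}.\tag{A.17}$$

Letting $\epsilon\to0$, we see that any valid constant in (i) is at least

$$\sum_i\sqrt{a_ib_i}\,\Big/\Big\{\mathcal V\Big(\sum_iX_i\Big)\mathcal V\Big(\sum_iY_i\Big)\Big\}^{1/2}.$$

When $p=q$, let $(Y_i)$ be an independent copy of $(X_i)$. The supremum of this ratio is then $A(n,p)$. For general $p$ and $q$, use in each dimension the example that proved Theorem 2(ii). There $a_i,b_i\ge\kappa$ for $i<n$, and the ratio is $\gtrsim\{A(n,p)A(n,q)\}^{1/2}$. This proves (ii).

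For (iii), use two independent copies of the example in (A.14), with $m=1$ and $\tau=p^{1/4}$. Add a jump only to the non-Gaussian pair, with $c=8\mathcal V(S)\lesssim p^{-3/8}$. The limiting correlation of that pair is at most $c/\kappa$, while (A.17) equals $8/\sqrt{65}>0.99$. Any sufficiently small $\delta$ gives the claim. ∎

### A.4 Proof of Theorem 4

**Step 1. Part (i).**

Let the $i$th pair be $J_i(e_1,e_2)/(2\delta)$, with independent $J_i\sim\text{Bernoulli}(\delta)$. By Lemma 4, both sides of each inequality in (1) tend to $n$.

**Step 2. The lower bounds.**

Take $X_1=\theta$, $X_2=(2b-1)\theta$, and all other summands zero. Lemma 3(iii) gives $\mathcal V(X_1)=\mathcal V(X_2)\le(2p)^{-1/2}+2/p$, while $\mathcal V(S)=\mathcal V(2b\theta)\ge2\kappa$. This proves $B(n,p)\gtrsim\sqrt p$ and the lower bound in (iii).

Next let $\sigma$ be a uniform random permutation of $\{1,\dots,n\}$, independent of $b$. Put $X_i=bn/\sigma(i)$ on a coordinate axis. Then $\|X_i\|_*^2\le1+2\log n$, while $\mathcal V(S)=\frac n2\sum_{j\le n}1/j$. By (A.1), $B(n,p)\gtrsim\sqrt{\log n}$.

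**Step 3. The upper bound in (ii).**

For $n\ge2$ and arbitrary nonnegative $f_1,\dots,f_n$,

$$\Big\|\sum_if_i\Big\|_*\lesssim\sqrt{\log n}\,\sum_i\|f_i\|_*.\tag{A.18}$$

Logarithmic inequalities of this kind are known for Lorentz spaces (Sjögren, 1992); we include a proof.

Let a star denote decreasing rearrangement, so that $\|f\|_*^2=\int_0^12uf^*(u)^2du$. Enlarging the probability space if necessary, write $f_i=f_i^*(U_i)$ with $U_i$ uniform. Put $f=\sum f_i$ and $u_j=(3n)^{-j}$ for $j\ge0$, and define

$$g_j=\sum_if_i1(u_{j+2}<U_i\le u_j),\qquad h_j=\sum_if_i1(U_i>u_j).$$

We have $f=g_j+h_j$ outside an event of probability at most $u_{j+1}/3$. Hence $f^*(u)\le g_j^*(u/3)+h_j^*(u/3)$ for $u_{j+1}<u\le u_j$. It follows that

$$\|f\|_*^2\lesssim\sum_j\|g_j\|_1^2+\sum_ju_j\|h_j\|_2^2.$$

For each $i$, Cauchy–Schwarz and summation of a geometric series give, respectively,

$$\sum_j\Big(\int_{u_{j+2}}^{u_j}f_i^*\Big)^2\le2\log(3n)\|f_i\|_*^2,\qquad\sum_ju_j\int_{u_j}^1(f_i^*)^2\le\|f_i\|_*^2.$$

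The triangle inequality in $L^2$ and in $\ell^2$ now proves (A.18).

Apply Step 3 of Appendix A.1 to each $X_i$ separately, with its own scale $R_i$. Put $\Delta_i=|X_i-x_i|1_{G_i^c}$. By (A.9)–(A.11),

$$R_i\lesssim\sqrt p\,\mathcal V(X_i),\qquad\|\Delta_i\|_*\lesssim\mathcal V(X_i).$$

Since $|S-\sum x_i|\le\sum R_i+\sum\Delta_i$, (A.1) and (A.18) give the upper bound in (ii).

**Step 4. The upper bound in (iii).**

Fix $n$, let $p\to\infty$, and normalize so that $\sum_i\mathcal V(X_i)=p^{-1/2}$. With the separate truncations of Step 3, $R_i=O(1)$. By (A.9) and (A.10), the quantities $\|\Delta_i\|_*$, $\|\Gamma_i\|_F$, $w_i$ and $R_iP(G_i^c)$ all tend to zero.

Translate the $X_i$ and use the coupling in the proof of (A.3), so that $|X_i-\bar X_i|\le2\Delta_i$. Then $\bar S=\sum\bar X_i$ is uniformly bounded, and $\Delta=|S-\bar S|$ satisfies $\|\Delta\|_*\to0$. The difference $|k(S,S')-k(\bar S,\bar S')|$ is at most $2\Delta+2\Delta'$, which tends to zero in probability. It is also at most $O(1)+2\min(\Delta,\Delta')$. It therefore tends to zero in $L^2$, and

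$$\mathcal V(S)=\mathcal V(\bar S)+o(1).$$

We have $\operatorname{Cov}\bar S\preceq n\sum\Gamma_i$. Also $|\bar S|\le\sum\sqrt{\tau_i}+o_P(1)$, so $4\operatorname{Var}|\bar S|^2\le(\sum\sqrt{\tau_i})^4+o(1)$. Lemmas 2 and 3(ii) give

$$\mathcal V(S)\le\kappa\sum_i\sqrt{\tau_i}+o(1).$$

Pass to a subsequence along which every $\tau_i$ converges. If the limit of $\tau_i$ is positive, then $R_i\ge\sqrt{\tau_i}$ is bounded away from zero, so $P(G_i)\to1$. Lemma 1(iii) and (A.2) then give $\sqrt{\tau_i}\le\{1+o(1)\}\sqrt{2p}\,\mathcal V(X_i)$. The other indices contribute $o(1)$. Hence $\mathcal V(S)\le\kappa\sqrt2+o(1)$, which proves (iii). ∎
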